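# On the Neural Feature Ansatz at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Feature Ansatz (NFA) predicts that the Gram matrix $N$ of the first-layer weights of a trained network is proportional to a power of its average gradient outer product $A$. For $L$-layer linear networks trained by gradient flow with weight decay, Tansley, Massart and Cartis (2025) proved that $N-A^{1/L}\to0$, and observed similar behaviour with discrete optimizers. We show how far this result extends to gradient descent. For low-rank targets whose irrelevant inputs are isotropic, almost every run in which the weights not attached to these inputs converge satisfies $N=\max\{A^{1/L},A/\tau\}$ in the limit, where $\tau$ is an explicit function of the step size. Conversely, we prove that this law is realized by attracting two-cycles at every depth and width. The exponent can therefore be $1$ at any depth, while the training loss converges to an arbitrarily small value. Under the law, some power of $A$ has cosine similarity at least $1/\sqrt2$ with $N$, and this constant is optimal. Finally, with a weighted squared loss, every pair of positive definite matrices occurs, up to the scale of $N$, on an open set of initializations.

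## 1 Introduction

The Neural Feature Ansatz of Radhakrishnan et al. (2024) describes the features extracted by a network through the sensitivity of its output to its input. Linear networks are the main setting in which it has been proved. Tansley et al. (2025) showed that the exponent at depth $L$ is $1/L$. Under gradient flow, this holds exactly from a balanced initialization, and asymptotically from any initialization when weight decay is used. Their experiments suggest that the conclusion carries over to practical training algorithms.

The known counterexamples at trained or interpolating weights rely on nonlinear activations. Tansley et al. (2025) give a narrow ReLU network that violates the NFA. Boix-Adsera et al. (2025) construct, for each fixed exponent, data on which the regularized minimizers of a quadratic network violate it. Minimizers cannot serve this purpose for linear networks, because every critical point of the regularized loss is balanced and so obeys the $1/L$ law.

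Gradient descent, however, often operates at the *edge of stability* (Cohen et al., 2021), where it need not approach a critical point. Finite steps break the conservation laws behind balancedness (Das et al., 2026; *Lost in Discretization*, 2027), but this does not determine what imbalance survives weight decay. In matrix factorization, large steps have in fact been found to improve balancedness (Wang et al., 2022; Chen and Bruna, 2023; Ghosh et al., 2025).

In this work, we show that an oscillation of vanishing amplitude can sustain an imbalance of order one, and we compute its effect on the NFA. Section 3 derives the law that replaces the $1/L$ law and gives the exact step size at which they separate. It also gives a lower bound on the NFA error that requires no convergence assumption. Section 4 contains the main technical result, that the cycles obeying the new law attract open sets in the full parameter space. We deduce the optimal worst-case alignment for the squared loss and for weighted squared losses.

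Our data model extends that of Liu et al. (2025), who analysed a two-layer network of width one with one relevant and one irrelevant input. The view of oscillations as enforcing a sharpness constraint is due to Damian et al. (2023). Cohen et al. (2025) developed it heuristically for several unstable directions, with the covariance of the oscillations acting as a semidefinite multiplier. In our setting this description is exact, and we prove stability for any number of simultaneously oscillating directions. Minibatch noise is a different source of imbalance (Ziyin et al., 2024), and plays no role here.

**Notation:** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm of a vector or a tuple of matrices. The cosine similarity is $\cos(X,X')=\operatorname{Tr}(X^\top X')/(\|X\|_F\|X'\|_F)$. Scalar functions act on symmetric matrices through their eigenvalues. In particular, $\max\{A^{1/L},A/\tau\}$ is the function $a\mapsto\max\{a^{1/L},a/\tau\}$ applied to $A$. A subscript $t$ denotes the iteration.

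## 2 Preliminaries

**Low-rank targets.** Let $L\ge2$ and let $f(x)=W_L\cdots W_1x$ map $\mathbb R^d$ to $\mathbb R^k$, with hidden widths $m_1,\dots,m_{L-1}$. The labels depend only on the first $r$ coordinates, and the data satisfy

$$y_i=[\,T\;\;0\,]x_i,\qquad \frac1n\sum_{i=1}^nx_ix_i^\top=\begin{pmatrix}\Sigma&0\\0&\kappa I_{d-r}\end{pmatrix},$$

with $\Sigma\succ0$ and $\kappa>0$. For $\Gamma\succ0$ we use the loss

$$\mathcal L=\frac1{2n}\sum_i(f(x_i)-y_i)^\top\Gamma(f(x_i)-y_i).$$

The ordinary squared loss is the case $\Gamma=I$. Split $W_1=[\,U\;\;V\,]$ after its first $r$ columns, and set

$$\omega=(U,W_2,\dots,W_L),\quad P=W_L\cdots W_2,\quad Q=P^\top\Gamma P,\quad D=UU^\top-W_2^\top W_2 .$$

Then $\mathcal L=\mathcal L_0(PU)+\frac\kappa2\operatorname{Tr}(QVV^\top)$, where $\mathcal L_0(J)=\frac12\|\Gamma^{1/2}(J-T)\Sigma^{1/2}\|_F^2$.

**The Neural Feature Ansatz.** The neural feature matrix and the average gradient outer product (AGOP) are

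$$N=W_1^\top W_1,\qquad A=W_1^\top P^\top PW_1 .$$

The NFA asserts that $N\propto A^\alpha$ for some $\alpha>0$. Layers $l$ and $l+1$ are *balanced* if $W_lW_l^\top=W_{l+1}^\top W_{l+1}$. If layers $2,\dots,L$ are balanced, then repeated use of $W^\top(WW^\top)^jW=(W^\top W)^{j+1}$, as in Tansley et al. (2025), gives

$$P^\top P=(W_2^\top W_2)^{L-1}.\tag{2.1}$$

**Gradient descent.** With step size $\eta>0$ and weight decay $\lambda>0$, the update is $W_l\mapsto W_l-\eta(\nabla_{W_l}\mathcal L+\lambda W_l)$. We assume $\eta\lambda<1$ and write

$$\nu=\eta\lambda,\qquad\rho=1-\nu,\qquad\tau=\frac{2-\eta\lambda}{\eta\kappa},\qquad M=\frac{1+\rho}{\tau}Q-\rho I .$$

The update of $V$ is $V_{t+1}=-M_tV_t$. The other weights depend on $V$ only through $Y=\frac{2-\nu}{\nu}VV^\top$, so we have the closed system

$$\omega_{t+1}=\omega_t-\eta\nabla_\omega\mathcal G(\omega_t,Y_t),\qquad Y_{t+1}=M_tY_tM_t,\tag{2.2}$$

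where

$$\mathcal G(\omega,Y)=\mathcal L_0(PU)+\frac\lambda2|\omega|^2+\frac{\lambda}{2\tau}\operatorname{Tr}(QY).$$

The chain rule gives the following form of the usual balancedness identities (Arora et al., 2018; Kobayashi et al., 2024):

$$\begin{aligned}W_2^\top\nabla_{W_2}\mathcal G-(\nabla_U\mathcal G)U^\top&=\lambda\,(QY/\tau-D),\\ W_{l+1}^\top\nabla_{W_{l+1}}\mathcal G-(\nabla_{W_l}\mathcal G)W_l^\top&=\lambda\,(W_{l+1}^\top W_{l+1}-W_lW_l^\top),\qquad 2\le l<L.\end{aligned}\tag{2.3}$$

## 3 The NFA for gradient descent

We first consider runs in which only the weights attached to the irrelevant inputs may keep moving.

**Definition 3.1.** A run of gradient descent *settles* if $\omega_t$ converges. Nothing is assumed about $V_t$.

**Lemma 3.1.** *If a run settles, then $Y_t$ converges. In the limit, layers $2,\dots,L$ are balanced, $Y=D\succeq0$, and $QD=\tau D$.*

*Proof.* Since $\omega_t$ converges, $\nabla_\omega\mathcal G(\omega_t,Y_t)\to0$. By (2.3), the limiting layers $2,\dots,L$ are balanced and $Q_tY_t\to\tau D$. Expanding (2.2) gives

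$$Y_{t+1}=\rho^2Y_t-\rho\eta\kappa\,(Q_tY_t+Y_tQ_t)+\eta^2\kappa^2Q_tY_tQ_t .$$

The terms after the first converge and $\rho^2<1$, so $Y_t$ has a limit $Y=MYM$. The product $QY=\tau D$ is symmetric, so $Y$ commutes with $Q$ and $M$. Hence $(M^2-I)Y=0$. As $M+I\succeq\nu I$, we get $MY=Y$, that is, $QY=\tau Y$. Therefore $Y=D$. ∎

In a settled run, the training loss thus converges, and every limit point of $W_{1,t}$ satisfies

$$W_1W_1^\top=W_2^\top W_2+\frac{2}{2-\nu}D.\tag{3.1}$$

Any two such limit points differ by an orthogonal map of the input space. It follows that the eigenvalues of $A_t$ converge. If $A_t\not\to0$, the limits

$$c_\alpha=\lim_{t\to\infty}\cos(N_t,A_t^\alpha),\qquad\alpha>0,$$

also exist.

**Theorem 3.1 (NFA for gradient descent).** *Let $\Gamma=I$, $d-r\ge k$ and $\eta(\lambda+\|T\Sigma\|_2)<1$. The depth and widths are arbitrary. For Lebesgue almost every initialization, if the run settles, then*

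$$N_t-\max\{A_t^{1/L},\,A_t/\tau\}\longrightarrow0.\tag{3.2}$$

*The same conclusion holds for every settled run whose limit satisfies $Q\preceq\tau I$.*

*Proof.* Suppose first that $Q\preceq\tau I$ in the limit, and let $W_1$ be a limit point. By (2.1), $Q=(W_2^\top W_2)^{L-1}$. By Lemma 3.1, $D\succeq0$ is supported on $\ker(Q-\tau I)$. By (3.1), the matrix $W_1W_1^\top$ preserves this subspace, is at least $\tau^{1/(L-1)}I$ on it, and equals $W_2^\top W_2$ on its orthogonal complement. Hence

$$Q=\min\{(W_1W_1^\top)^{L-1},\tau\},\qquad A=W_1^\top QW_1=\min\{N^L,\tau N\}.$$

The inverse of $s\mapsto\min\{s^L,\tau s\}$ is $a\mapsto\max\{a^{1/L},a/\tau\}$. Since the run is bounded, (3.2) follows.

It remains to show that settled runs with $\|Q\|_2>\tau$ start from a null set. Let $\Phi$ be a gradient step followed by the sign change $V\mapsto-V$. This polynomial map commutes with the right action of $O(d-r)$ on $V$, and its iterates are those of gradient descent up to the sign of $V$. The Hessian of $\mathcal L$ at the origin has norm at most $\|T\Sigma\|_2$, so the derivative of $\Phi$ at the origin is invertible.

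By Lemma 3.1, a settled run approaches the $O(d-r)$-orbit of a fixed point $(\omega,V)$ of $\Phi$, with $QV=\tau V$. Suppose that $Qe=qe$ with $e\ne0$ and $q>\tau$. Then

$$\operatorname{rank}V\le\operatorname{rank}Q-1<d-r,$$

so $Vg=0$ for some $g\ne0$. The perturbation $eg^\top$ of $V$ leaves $VV^\top$ unchanged to first order. It is therefore an eigenvector of the derivative of $\Phi$, with eigenvalue $(1+\rho)q/\tau-\rho>1$. By Lemma A.1(b), the initializations whose runs approach any such orbit form a null set. ∎

The function $a\mapsto a/\tau-a^{1/L}$ is increasing wherever it is positive. This gives the exact range of validity of the gradient flow result.

**Corollary 3.1.** *For a settled run satisfying (3.2), let $a=\lim_t\|A_t\|_2$. Then*

$$\lim_{t\to\infty}\|N_t-A_t^{1/L}\|_2=\max\{0,\;a/\tau-a^{1/L}\}.$$

*In particular, $N_t-A_t^{1/L}\to0$ if and only if $\eta\,(\lambda+\kappa a^{1-1/L})\le2$.*

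### 3.1 Removing the convergence assumption

When the first hidden layer is narrow, a lower bound of the same form holds for bounded runs, including chaotic ones.

**Theorem 3.2.** *Let $\Gamma=I$ and $m_1\le d-r$. For almost every initialization, if the run is bounded, then*

$$\limsup_{t\to\infty}\|N_t-A_t^{1/L}\|_2\ge a/\tau-a^{1/L},$$

*where $a$ is the limit inferior of the $m_1$-th largest eigenvalue of $A_t$. This also holds for all but countably many scalar multiples of any initialization with $\operatorname{rank}V_0=m_1$, balanced or not.*

*Proof.* Each $\det M_t$ is a polynomial in the initialization, with value $(-\rho)^{m_1}$ at the origin. For the initializations in the statement we may thus assume that $Y_0$ and all $M_t$ are invertible. Now $\det Y_{t+1}=(\det M_t)^2\det Y_t$, so boundedness forces $\lambda_{\min}(Q_t)\le\tau+o(1)$ along a subsequence.

We may assume $a/\tau>a^{1/L}$. For large $t$, the matrix $W_{1,t}$ then has rank $m_1$, and its row space is the range of $A_t$. Choose a unit vector $x$ in this space such that $W_{1,t}x$ is a bottom eigenvector of $Q_t$. Then $s_t=x^\top A_tx$ is at least $a-o(1)$ and equals $\lambda_{\min}(Q_t)\,x^\top N_tx$. By Jensen's inequality, along the subsequence,

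$$x^\top(N_t-A_t^{1/L})x\ge\frac{s_t}{\tau+o(1)}-s_t^{1/L}\ge\frac a\tau-a^{1/L}-o(1).\qquad∎$$

## 4 Stable counterexamples to the NFA

We now prove a converse: every nondegenerate configuration allowed by Section 3 is an attractor for suitable labels. In the constructions of this section, $k=r$, $d\ge2r$, and the widths $m_l\ge r$ are arbitrary.

**Definition 4.1.** Given $\Gamma$ and $\tau$, a tuple $\omega_*=(U,W_2,\dots,W_L)$ of invertible $r\times r$ matrices is *admissible* if layers $2,\dots,L$ are balanced and

$$D\succeq0,\qquad Q\preceq\tau I,\qquad\operatorname{range}D=\ker(Q-\tau I).$$

**Theorem 4.1 (Attracting cycles).** *Fix the architecture, $\Sigma$, $\Gamma$, $\tau$ and an admissible $\omega_*$. There is $\epsilon_0>0$ such that the following holds for all $\eta,\lambda\in(0,\epsilon_0)$. Take data with*

$$\kappa=\frac{2-\eta\lambda}{\eta\tau},\qquad T=PU+\lambda\,\Gamma^{-1}P^{-\top}U\Sigma^{-1}.\tag{4.1}$$

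*Form the parameters $(\omega_*,V)$ with $VV^\top=\frac{\nu}{2-\nu}D$, pad them with zero neurons, and let $\mathcal C$ be the set of their images under orthogonal changes of basis in the hidden layers.*

*Then, for every initialization in an open neighbourhood of $\mathcal C$, the sequence $(\omega_t,(-1)^tV_t)$ converges geometrically to a point of $\mathcal C$. The training loss converges to $\frac\lambda2\operatorname{Tr}D+O(\lambda^2)$.*

The proof is in the Appendix, as is that of the next statement. It shows that the counterexamples do not depend on the exact block structure of the data.

**Corollary 4.1.** *Every neighbourhood $\mathcal U$ of $\mathcal C$ contains a neighbourhood $\mathcal U'$ of $\mathcal C$ with the following property. After any sufficiently small perturbation of the inputs, the labels, $\eta$ and $\lambda$, all runs started in $\mathcal U'$ remain in $\mathcal U$ forever.*

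**Remark:** The step size may be arbitrarily small, but $\eta\kappa$ is of order one. The regime is therefore one in which the irrelevant inputs have much larger variance than the relevant ones. The oscillating block $V$ has size $O(\sqrt{\eta\lambda})$, and its change of sign does not affect the loss. The imbalance $D$ that it sustains is independent of $\eta$ and $\lambda$. On the same data, gradient flow with weight decay satisfies $N-A^{1/L}\to0$ from every initialization (Tansley et al., 2025).

**Example 1 (Exponent one at every depth).** Let $\Gamma=I$ and $\vartheta=\tau^{1/(L-1)}$. For any $N_*\succ0$ that does not have $\vartheta$ as an eigenvalue, the tuple

$$U=N_*^{1/2},\qquad W_2=\dots=W_L=\min\{N_*,\vartheta\}^{1/2}\tag{4.2}$$

is admissible. Both branches of (3.2) thus occur on open sets of initializations, with any numbers of eigenvalues on each.

If $N_*\succ\vartheta I$, then $N_t-A_t/\tau\to0$. The NFA then holds with $\alpha=1$, and with no other exponent unless $N_*$ is scalar. In this case (4.1) reads $PU=T\Sigma(\Sigma+\frac\lambda\tau I)^{-1}$, so the network computes the ridge regression estimator at every depth.

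**How much alignment survives?** When both branches are present, it can happen that no exponent works, even approximately.

**Theorem 4.2.** *Let $\Gamma=I$. Every settled run satisfying (3.2) with $A_t\not\to0$ has*

$$c_{1/L}^2+c_1^2\ge1,\qquad\text{and hence}\qquad\sup_{\alpha>0}c_\alpha\ge\frac1{\sqrt2}.$$

*For every $L\ge2$ and $\epsilon>0$, there are a training problem and a nonempty open set of initializations whose runs settle, satisfy (3.2), and have $\sup_{\alpha>0}c_\alpha\le1/\sqrt2+\epsilon$.*

*Proof.* At a limit point, let $X$ be either $A^{1/L}$ or $A/\tau$. Since $N\succeq X\succeq0$, we have $\cos(N,X)\ge\|X\|_F/\|N\|_F$. The first claim follows from $\|N\|_F^2\le\|A^{1/L}\|_F^2+\|A/\tau\|_F^2$.

For the second claim, let $b$ be a large perfect square. Use (4.2) with $\tau=1$, where $N_*$ has eigenvalues $b$, $1/2$ and $1/b$ with multiplicities $1$, $b^{3/2}$ and $b^4$. Apply Theorem 4.1 with $\nu\le1/b$. By (3.1) and (3.2), the nonzero eigenvalues in the limit are as follows, with $b\le b'\le b+1$.

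| Multiplicity | Eigenvalue of $N$ | Eigenvalue of $A$ | Contribution to $\operatorname{Tr}A^{2\alpha}$ |
|---|---|---|---|
| $1$ | $b'$ | $b'$ | $(b')^{2\alpha}$ |
| $b^{3/2}$ | $1/2$ | $2^{-L}$ | $4^{-L\alpha}b^{3/2}$ |
| $b^4$ | $1/b$ | $b^{-L}$ | $b^{4-2L\alpha}$ |

Let $p_j$ and $p_j'$ be the shares of row $j$ in $\operatorname{Tr}N^2$ and $\operatorname{Tr}A^{2\alpha}$. Then $c_\alpha=\sum_j(p_jp'_j)^{1/2}$, and $(p_1,p_2,p_3)\to(\frac12,0,\frac12)$ as $b\to\infty$.

For $\alpha\le1$, the second contribution is at least $4^{-L}b^{3/2}$. The first is $O(b^{4/3})$ if $\alpha\le2/3$, and the third is at most $b^{4/3}$ if $\alpha\ge2/3$. For $\alpha\ge1$, the first is at least $b^2$ and the third is at most $1$. Thus $\min\{p'_1,p'_3\}\to0$ uniformly in $\alpha$, which gives $\sup_\alpha c_\alpha\le1/\sqrt2+o(1)$. ∎

**Weighted losses.** The gradient flow result does not depend on $\Gamma$. For gradient descent, the choice of $\Gamma$ can remove every relation between $N$ and $A$, up to scale, other than a common range.

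**Theorem 4.3.** *Let $L\ge2$, and let $N_*$ and $A_*$ be any positive definite $r\times r$ matrices. There are $\Gamma\succ0$ and $c>0$ such that, for all sufficiently small $\eta$ and $\lambda$, some data set has a nonempty open set of initializations with the following properties.*

1. *The run settles, with limiting training loss $O(\lambda)$.*
2. *The leading $r\times r$ blocks of $N_t$ and $A_t$ converge to $cN_*$ and $A_*$.*
3. *All other entries of $N_t$ and $A_t$ are eventually $O(\sqrt{\eta\lambda})$.*

*For every $\epsilon>0$ one can obtain $\sup_\alpha c_\alpha\le r^{-1/2}+\epsilon$ in this way, with $\Gamma$ diagonal. This is optimal: for any $\Gamma$, every settled run with $r$ outputs and $A_t\not\to0$ has $\sup_\alpha c_\alpha\ge r^{-1/2}$.*

*Proof.* Set

$$\tau=1,\qquad U=(cN_*)^{1/2},\qquad P=A_*^{1/2}U^{-1},\qquad\Gamma=(PP^\top)^{-1}.$$

Then $Q=I$. Use the singular value decomposition to factor $P$ into $L-1$ balanced layers. As $c\to\infty$, we have $W_2^\top W_2=(P^\top P)^{1/(L-1)}\to0$, so $D\succ0$ for large $c$. The tuple is then admissible, and Theorem 4.1 gives properties 1–3.

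Now take $N_*=\operatorname{diag}(\delta,\dots,\delta,1)$ and $A_*=\operatorname{diag}(2,\dots,2,1)$, with all factors diagonal. In the limit, $N$ and $A$ commute, and their nonzero eigenvalues are those of $cN_*$ and $A_*$ up to factors $1+O(\nu)$. The last eigenvalue of $A$ is the smallest of these, so its eigenvector contributes at most $r^{-1/2}$ to $c_\alpha$ for every $\alpha$. The others contribute $O(\delta\sqrt r)$ in total.

For optimality, Lemma 3.1 and (2.1) give $\operatorname{range}D\subseteq\operatorname{range}Q=\operatorname{range}(W_2^\top W_2)$. By (3.1), this last space is the range of $W_1$, and $P$ is injective on it. So $N$ and $A$ have the same range, of dimension at most $r$. Therefore

$$\lim_{\alpha\to0}c_\alpha\ge\frac{\operatorname{Tr}N}{\sqrt r\,\|N\|_F}\ge r^{-1/2}.\qquad∎$$

## 5 Conclusion

For deep linear networks with weight decay, the NFA exponent depends on the step size as well as on the depth. For almost every settled run in our setting, the $1/L$ law holds exactly up to the threshold of Corollary 3.1. Beyond it, the leading eigenvalues follow the exponent $1$. The best alignment over all exponents can fall to $1/\sqrt2$ for the squared loss and to $r^{-1/2}$ for weighted losses, and both values are optimal.

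The attraction in Theorem 4.1 is local. We have not shown that every bounded run settles, or that a standard random initialization reaches these cycles. For runs that do not settle, our only general bound is Theorem 3.2. The same cycles exist for heavy-ball momentum $\beta$ with step size $(1+\beta)\eta$, and their stability in that case remains open.

## A Omitted Proofs

### A.1 Orbits of fixed points

The following lemma adapts standard invariant manifold arguments (Hirsch et al., 1977; Lee et al., 2016).

Let $\Phi$ be a polynomial self-map of a Euclidean space that commutes with a compact group of linear isometries. The group orbit $\mathcal M$ of a fixed point $\theta_*$ consists of fixed points, so the derivative $\Phi'(\theta_*)$ is the identity on the tangent space of $\mathcal M$. We call its eigenvalues on the quotient by this tangent space *transverse*.

**Lemma A.1.**

(a) *If all transverse eigenvalues have modulus less than one, there are $C$ and $\gamma<1$ such that*
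$$\operatorname{dist}(\Phi^t\theta,\mathcal M)\le C\gamma^t\operatorname{dist}(\theta,\mathcal M)$$
*for all $\theta$ near $\mathcal M$. Moreover, $\Phi^t\theta$ converges geometrically to a point of $\mathcal M$.*

(b) *Suppose that $\det\Phi'$ is not identically zero. The points whose iterates approach some orbit with a transverse eigenvalue of modulus greater than one form a null set.*

*Proof.* Let $\mathcal N$ be the affine normal space to $\mathcal M$ at $\theta_*$. For $\theta$ near $\theta_*$, write its nearest point on $\mathcal M$ as $g(\theta)\theta_*$, with $g$ smooth and $g(\theta_*)=I$. Then $\pi(\theta)=g(\theta)^{-1}\theta$ is a submersion into $\mathcal N$, and $\pi'(\theta_*)$ is the orthogonal projection. Let $\Psi=\pi\circ\Phi$ on $\mathcal N$. The eigenvalues of $\Psi'(\theta_*)$ are the transverse ones. By equivariance,

$$\operatorname{dist}(\Phi^t\theta,\mathcal M)=|\Psi^t(\pi\theta)-\theta_*|$$

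as long as these distances remain small.

In case (a), $\Psi$ is a local contraction in a suitable norm, which gives the inequality. Convergence follows because $|\Phi\theta-\theta|\le C\operatorname{dist}(\theta,\mathcal M)$ near $\mathcal M$.

For (b), split the normal space into the spectral subspaces $E^u$ and $E^{cs}$ of $\Psi'(\theta_*)$ for moduli $>1$ and $\le1$. In suitable norms, $\Psi'(\theta_*)$ expands $E^u$ by a factor greater than both $1$ and its norm on $E^{cs}$. Consider two distinct trajectories in a small closed ball whose difference $\Delta$ satisfies $|\Delta^{cs}|\le|\Delta^u|$. This inequality persists, and $|\Delta^u|$ grows geometrically, so they cannot both stay in the ball.

The closed set of points that stay in the ball forever therefore meets each translate of $E^u$ at most once. It is null by Fubini's theorem. Pulling back by $\pi$ and using the group, we obtain a tube around $\mathcal M$ such that the points remaining in it forever form a null set.

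Countably many of these open, group-invariant tubes cover all unstable orbits. A run approaching an unstable orbit eventually remains in one of them. Finally, $\Phi$ is a local diffeomorphism outside a null set, so preimages of null sets under its iterates are null. ∎

### A.2 Proof of Theorem 4.1

We apply Lemma A.1(a) to the system (2.2), with $Y$ ranging over all symmetric matrices and with the group $\prod_lO(m_l)$. We first take all widths equal to $r$. Constants $C$ are independent of $\eta$ and $\lambda$.

**The fixed point.** Write $J_*$, $D_*$ and $Z$ for the values of $PU$, $D$ and $P^{-\top}U$ at $\omega_*$. By (4.1), $\nabla\mathcal L_0(J_*)=-\lambda Z$, so $\nabla_U\mathcal G=0$ at $(\omega_*,D_*)$. The identities (2.3) and invertibility then show that the other gradients vanish in turn. Also $MD_*=D_*$. Hence $(\omega_*,D_*)$ is a fixed point.

Up to a constant,

$$\mathcal G(\omega,D_*)=\tfrac12\|\Gamma^{1/2}(PU-J_*)\Sigma^{1/2}\|_F^2+\lambda\mathcal R(\omega),$$

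where

$$\mathcal R(\omega)=\tfrac12|\omega|^2+\tfrac1{2\tau}\operatorname{Tr}(QD_*)-\operatorname{Tr}(Z^\top PU).$$

Thus $\nabla\mathcal R(\omega_*)=0$, and the Hessian of $\mathcal G$ in $\omega$ is $H_0+\lambda H_1$. Here $H_0\succeq0$ and $H_1=\nabla^2\mathcal R(\omega_*)$ do not depend on $\eta$ or $\lambda$. From now on, all matrices are evaluated at $\omega_*$.

**The linearization.** Since $Q$ and $D$ commute, we may rotate the first hidden layer so that $Q=\operatorname{diag}(q_i)$, $D=\operatorname{diag}(\delta_i)$ and $M=\operatorname{diag}(\mu_i)$. Order the indices as follows, with $p=\operatorname{rank}D$.

- For $i\le p$, we have $q_i=\tau$, $\delta_i>0$ and $\mu_i=1$.
- For $i>p$, we have $0<q_i<\tau$ and $\delta_i=0$. As $\nu\to0$, $\mu_i$ tends to $2q_i/\tau-1\in(-1,1)$.

Let $B$ be the derivative of $\omega\mapsto Q$. It is onto the symmetric matrices, since $Q\succ0$ and the perturbation $W_2X$ of $W_2$ gives $X^\top Q+QX$. The linearization $\mathcal D:(v,y)\mapsto(v^+,y^+)$ of (2.2) is

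$$\begin{aligned}v^+&=v-\eta(H_0+\lambda H_1)v-\tfrac{\nu}{2\tau}B^*y,\\ y^+_{ij}&=\mu_i\mu_jy_{ij}+\tfrac{1+\rho}{\tau}(\delta_i+\delta_j)(Bv)_{ij}.\end{aligned}\tag{A.1}$$

Using the entrywise product $\circ$, define $Kv=B^*(\mathsf k\circ Bv)$ and $S(\zeta)v=B^*(\mathsf s\circ Bv)$, where the only nonzero entries of $\mathsf k$ and $\mathsf s$ are

$$\mathsf k_{ij}=\frac{(1+\rho)(\delta_i+\delta_j)}{2\tau^2}\quad(i,j\le p),\qquad\mathsf s_{ij}=\mathsf s_{ji}=\frac{(1+\rho)\delta_i}{2\tau^2(\zeta-\mu_j)}\quad(i\le p<j).$$

The operator $K$ is $(1+\rho)$ times a fixed positive semidefinite operator. Its range consists of the vectors $B^*y$ with $y$ supported in the leading $p\times p$ block.

At $\zeta=1$ we have $\mathsf s_{ij}=\delta_i/(2\tau(\tau-q_j))$. Hence $S(1)$ is positive semidefinite and independent of $\eta$ and $\lambda$. For $|\zeta|\ge1$ and small $\nu$, we also have $\|S(\zeta)-S(1)\|_2\le C|\zeta-1|$. Set $H_2=H_1+S(1)$.

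Suppose that $(\mathcal D-I)(v,y)=(v_0,y_0)$. The entries $i,j\le p$ of the second equation in (A.1) bound $Kv$. The other entries determine $y_{ij}$, which we substitute into the first equation. This yields

$$|Kv|\le C|y_0|,\qquad\operatorname{dist}\big(v_0+\eta(H_0+\lambda H_2)v,\ \operatorname{range}K\big)\le C\nu|y_0|.\tag{A.2}$$

Since the layers are invertible, the vectors in $\ker H_0$ are uniquely represented as

$$v=(X_1U,\;X_2W_2-W_2X_1,\;\dots,\;X_LW_L-W_LX_{L-1}),\qquad X_L=0.$$

Let $\mathcal O$ and $\mathcal S$ be the subspaces with all $X_l$ antisymmetric and all $X_l$ symmetric, respectively. Then $\ker H_0=\mathcal O\oplus\mathcal S$. The tangent vectors of the group orbit are the pairs $(o,y_o)$ with $o\in\mathcal O$ and $y_o=X_1D-DX_1$. In particular, $|y_o|\le C|o|$.

**Lemma A.2.**

1. *For $o\in\mathcal O$, we have $H_0o=Ko=0$ and $H_2o\in\operatorname{range}K$. Consequently $|\langle H_2o,v\rangle|\le C|o||Kv|$ for all $v$.*
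2. *If $v\in\ker H_0\cap\ker K$ and $v\notin\mathcal O$, then $\langle v,H_2v\rangle>0$.*
3. *$\ker H_0\cap\operatorname{range}K=\{0\}$.*

*Proof.* Tangent vectors of the orbit are fixed by $\mathcal D$, so (A.2) gives part 1.

For part 2, we use the convexity computation of Kempf and Ness (1979). Given $s\in\mathcal S$, consider the curve $U(u)=e^{uX_1}U$, $W_l(u)=e^{uX_l}W_le^{-uX_{l-1}}$. The product $PU$ is constant along it. Differentiating $\mathcal R$ twice, and using $\nabla\mathcal R(\omega_*)=0$ and $QD=\tau D$, gives

$$\langle s,H_1s\rangle=2|s|^2+\operatorname{Tr}(DX_1^2)+\tau^{-1}\operatorname{Tr}(DX_1QX_1)\ge2|s|^2 .$$

Now write $v=o+s$ with $s\neq0$. Both summands lie in $\ker K$, so part 1 gives $\langle v,H_2v\rangle=\langle s,H_2s\rangle\ge2|s|^2$.

For part 3, a vector $v\in\operatorname{range}K$ has zero $U$-component, because $Q$ does not depend on $U$. If also $H_0v=0$, then the first variation of $PU$ vanishes, and hence so does that of $P$. Thus $Bv=0$, and $v\in\ker K\cap\operatorname{range}K=\{0\}$. ∎

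The operators in Lemma A.2 are real and symmetric, so the lemma also holds for complex vectors.

**Lemma A.3.** *For sufficiently small $\eta$ and $\lambda$, every transverse eigenvalue of $\mathcal D$ has modulus less than one.*

*Proof.* We first exclude the transverse eigenvalue $1$. Suppose that $(\mathcal D-I)(v,y)=(o,y_o)$. Pairing the second relation in (A.2) with $o$ and using Lemma A.2(1) gives

$$|o|^2\le C\nu|o|\,(|Kv|+|y_o|)\le C\nu|o|^2.$$

So $o=0$ for small $\nu$. Then (A.2) gives $Kv=0$ and $\langle v,(H_0+\lambda H_2)v\rangle=0$.

By Lemma A.2(1), this form is unchanged when we remove the $\mathcal O$-component of $v$. By Lemma A.2(2) and compactness of the unit sphere, it is positive definite on $\ker K\cap\mathcal O^\perp$ for small $\lambda$. Hence $v\in\mathcal O$. After subtracting a tangent vector of the orbit, we have $v=0$ and $B^*y=0$, so $y=0$. Thus $(v,y)$ was tangent to the orbit, as required.

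Suppose now that, along a sequence $(\eta,\lambda)\to(0,0)$, the map $\mathcal D$ has an eigenvalue $\zeta=1+z$ with $|\zeta|\ge1$ and $z\ne0$. The second equation in (A.1) determines $y$ from $v$, so we may normalize the eigenvector by $|v|=1$. Eliminating $y$ gives

$$\frac z\eta(I+E)v+H_0v+\lambda H_2v+\frac\lambda zKv=0,\tag{A.3}$$

where $E=\nu\,(S(\zeta)-S(1))/z$ has norm at most $C\nu$. It follows that $|z|^2\le C\eta|z|+C\nu$, so $z\to0$. It also follows that $\lambda|Kv|\le C(|z|^2/\eta+|z|)$.

Pairing (A.3) with a unit vector $o\in\mathcal O$ now gives

$$|\langle o,v\rangle|\le C\nu+C\frac{\eta\lambda}{|z|}|Kv|\le C(\nu+|z|+\eta)\to0.$$

After passing to a subsequence, $v$ therefore tends to a unit vector $v_\infty\perp\mathcal O$.

Define the real numbers

$$h_0=\langle v,H_0v\rangle,\quad h_2=\langle v,H_2v\rangle,\quad h_K=\langle v,Kv\rangle,\quad\xi=\frac{|z|^2}{\nu},\quad\sigma=\operatorname{Re}\frac1z.$$

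The first three converge, and $h_0,h_K\ge0$. The condition $|1+z|\ge1$ is equivalent to $\sigma\ge-1/2$. Pair (A.3) with $v$, divide by $\lambda$, and take real and imaginary parts:

$$\sigma(\xi+h_K)+\frac{h_0}\lambda+h_2=O(|z|),\qquad(h_K-\xi)\operatorname{Im}\frac1z=O(|z|).\tag{A.4}$$

Along a further subsequence, one of two cases occurs.

*Case 1: $\sigma\to+\infty$.* The first relation in (A.4) forces $h_K\to0$, $h_0\to0$ and $\lim h_2\le0$. Then $v_\infty$ contradicts Lemma A.2(2).

*Case 2: $\sigma$ is bounded.* Since $z\to0$, we have $|\operatorname{Im}(1/z)|\to\infty$. Thus $\xi-h_K\to0$ and $z/\bar z\to-1$. The first relation in (A.4) gives $h_0=O(\lambda)$, so $v_\infty\in\ker H_0$.

If $h_K\to0$, that relation also gives $\lim h_2\le0$, which again contradicts Lemma A.2(2). So $h_K\to h>0$. Multiplying (A.3) by $z/\lambda$ gives

$$\frac{z^2}\nu(I+E)v+\frac z\lambda H_0v+zH_2v+Kv=0.$$

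Here $z^2/\nu\to-h$. Since $|z|=O(\sqrt{\eta\lambda})$ and $|H_0v|\le C\sqrt{h_0}=O(\sqrt\lambda)$, the second term is $O(\sqrt\eta)$. Therefore $Kv\to hv_\infty$, and $v_\infty\in\operatorname{range}K$. This contradicts Lemma A.2(3). ∎

**Additional neurons.** Pad the fixed point with zero neurons. Changing the sign of one added neuron is a symmetry that fixes this point, so the linearization splits into blocks. One block is $\mathcal D$. To first order, a weight joining two added neurons is multiplied by $\rho$, and an entry of $Y$ with both indices among the added neurons is multiplied by $\rho^2$. These variables do not affect the others.

There remains one block for each added neuron. Let $a,b\in\mathbb R^r$ be its incoming and outgoing weights to the original network. Rotations mixing this neuron with the original ones give $r$ independent fixed vectors, all tangent to the orbit. We show that the remaining eigenvalues lie in the open unit disc.

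In a hidden layer $l\ge2$, the neuron changes $P$ by a term bilinear in $a$ and $b$. The block is therefore

$$a^+=\rho a+\nu F^\top b,\qquad b^+=\rho b+\nu Fa$$

for some matrix $F$. It fixes $(W_l^\top g,W_{l+1}g)$ for all $g\in\mathbb R^r$, which forces $F^\top F=I$. Its eigenvalues are $1$ and $1-2\nu$, each with multiplicity $r$.

In the first hidden layer, the block also contains the corresponding column $y\in\mathbb R^r$ of $Y$. Differentiating (2.2) gives

$$\begin{aligned}a^+&=\rho a+\nu U^\top W_2^{-1}b,\\ b^+&=\rho b+\nu W_2^{-\top}(Ua-Qy/\tau),\\ y^+&=-\rho My+(1+\rho)DW_2^{-1}b.\end{aligned}$$

The coordinates $y_j$ with $j>p$ evolve autonomously and contract, so we may restrict to $y\in\operatorname{range}D$. Change variables to $(W_2^{-\top}Ua,\ b,\ W_2^{-\top}y)$ and diagonalize

$$W_2^{-\top}DW_2^{-1}=W_2^{-\top}UU^\top W_2^{-1}-I\succeq0.$$

A zero eigenvalue of this matrix gives a $2\times2$ block with eigenvalues $1$ and $1-2\nu$. An eigenvalue $\chi>0$ gives

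$$\begin{pmatrix}\rho&\nu(1+\chi)&0\\ \nu&\rho&-\nu\\0&(1+\rho)\chi&-\rho\end{pmatrix}.$$

This matrix fixes $(1+\chi,1,\chi)^\top$. It has trace $\rho$ and determinant

$$\Delta=-\rho^3+\rho\nu\big((1+\rho)\chi+\nu(1+\chi)\big).$$

Its other two eigenvalues solve $\zeta^2+\nu\zeta+\Delta=0$. They lie in the open unit disc exactly when $-\rho<\Delta<1$, which holds for small $\nu$.

**End of the proof.** Lemma A.1(a) now applies to the orbit $\mathcal M$ of the padded fixed point. The set $\mathcal C$ is the preimage of $\mathcal M$ under the continuous map $(\omega,V)\mapsto(\omega,Y)$, and it is nonempty because $d-r\ge r$. From an open neighbourhood of $\mathcal C$, the pair $(\omega_t,Y_t)$ thus converges geometrically to a point of $\mathcal M$. Consequently

$$\|V_{t+1}+V_t\|_F^2=\frac{\nu}{2-\nu}\operatorname{Tr}\big((M_t-I)Y_t(M_t-I)\big)$$

tends to zero geometrically, and $(-1)^tV_t$ converges. The limiting loss is

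$$\mathcal L_0(J_*)+\frac\lambda{2\tau}\operatorname{Tr}(QD)=O(\lambda^2)+\frac\lambda2\operatorname{Tr}D.\qquad∎$$

### A.3 Proof of Corollary 4.1

Let $\varphi(\omega,V)=\operatorname{dist}((\omega,Y),\mathcal M)$, with $Y$ defined using the unperturbed $\nu$. This function is continuous, has compact sublevel sets, and vanishes exactly on $\mathcal C$. Take $C\ge1$ and $\gamma$ from Lemma A.1(a). Choose $t_0$ with $C\gamma^{t_0}\le1/2$, and choose $\epsilon$ so small that the lemma applies on $\{\varphi\le\epsilon\}$ and $\{\varphi\le2C\epsilon\}\subseteq\mathcal U$.

Starting from $\mathcal U'=\{\varphi\le\epsilon\}$, the first $t_0$ unperturbed iterates satisfy $\varphi\le C\epsilon$, and the last satisfies $\varphi\le\epsilon/2$. These iterates depend continuously on the data, $\eta$ and $\lambda$, uniformly over $\mathcal U'$. For a sufficiently small perturbation, they therefore stay in $\mathcal U$ and the last lies in $\mathcal U'$. Repeating the argument every $t_0$ steps proves the claim. ∎
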